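# Worst-Case Exploration in Typed Models Costs as Much as Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed Markov decision process, the state-action pairs fall into a few classes, and all pairs in a class draw their outcomes from one unknown distribution. The standard algorithms estimate these distributions, and so need a restricted family of them. One might hope that a better agent could skip the estimation. We show that it cannot, if its guarantee is to hold for every known next-state and reward function, however large the state space.

For every totally bounded family of outcome distributions with finite Shannon capacity, we determine the worst-case sample complexity of exploration, up to logarithmic factors in the bound and in the accuracy. It is the number of classes times the cost of a density estimation problem. The lower bound covers randomized agents. It requires a horizon at least logarithmic in the bound and an inverse-polynomial failure probability.

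We deduce a converse to the KWIK-Rmax theorem. A class of transition models whose outcomes have polynomially many bits has polynomial sample complexity in all worlds if and only if it has a polynomial KWIK bound. All results concern samples, not computation.

**Keywords:** reinforcement learning, sample complexity of exploration, density estimation, KWIK learning

## 1. Introduction

An agent in a very large world must apply experience from one state to others. Typed models allow this by assuming that the effect of an action depends only on the type of the current state. Leffler et al. (2007) studied the case of finitely many effects. Brunskill et al. (2009) studied Gaussian offsets in $\mathbb R^N$, and proved that their CORL algorithm is near-optimal on all but polynomially many steps. Guarantees of this form are called PAC-MDP.

Brunskill et al. describe their choice of model as a trade of representational power for generalization. We ask whether this trade is forced, and what its exact price is.

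Both algorithms learn each outcome distribution in variational distance. The KWIK-Rmax theorem (Li et al., 2011) explains their success: a model class that can be learned in the "Knows What It Knows" (KWIK) sense can be explored efficiently.

There are good reasons to suspect that this is wasteful. In tabular MDPs, the sample complexity of exploration is nearly linear in the number of states, although the model has quadratically many parameters (Strehl et al., 2009; Szita and Szepesvári, 2010). With a simulator, good actions can be found at a cost independent of the number of possible outcomes (Kearns et al., 2002; Pla et al., 2026). Acting requires only certain expectations, and an expectation is much easier to estimate than a distribution.

General theories have left this question open. Upper bounds typically multiply a measure of exploration difficulty by the logarithm of a covering number (Russo and Van Roy, 2013; Foster et al., 2021; Wu et al., 2023). The lower bound of Foster et al. captures only the first factor. In a typed model, the second factor carries all the dependence on the richness of the family, and it may be exponential in the dimension.

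Several lower bounds are closely related. Chen et al. (2024) narrow the gap for convex classes, in a protocol of repeated independent rounds. Lattimore et al. (2013) prove a PAC-MDP bound for general environment classes and show that it is tight for some class. Wan et al. (2024) obtain tight episodic regret for a single finitely supported noise distribution. Abernethy et al. (2013) show that certain weaker learning assumptions cannot replace KWIK in large bandit problems. We know of no earlier result showing that exploration requires estimation for every family.

We prove such a result. Let $M$ be the number of classes, $H=1/(1-\gamma)$ the horizon and $\epsilon$ the accuracy. Let $\Gamma(\alpha)$, defined in Section 2.1, be the number of batches needed to learn the law of a batch of up to $H$ outcomes to accuracy $\alpha$. In the worst case over known worlds, the sample complexity of exploration is

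$$M\,H\,\Gamma(\epsilon/H),$$

up to logarithmic factors inside and outside $\Gamma$. The family must be totally bounded and have finite capacity. The lower bound also needs a horizon that is at least logarithmic and a failure probability that is inverse-polynomially small. For standard families, the expression is $M$ times the cost of density estimation at accuracy $\epsilon(1-\gamma)^{3/2}$.

The main new argument is the lower bound. We build a world that computes a posterior from the outcomes seen so far. Each hypothesis has a random threshold. When its posterior weight is near that threshold, the world offers a gamble that is profitable if the hypothesis is true. Offers keep coming until the distribution is learned. A constant fraction of them are unprofitable, yet an agent that is safe under every hypothesis must accept many.

The thresholds were suggested by the Poisson functional representation (Li and El Gamal, 2018). The accept-or-refuse dilemma is that of apple tasting (Helmbold et al., 2000). Data-dependent queries against a Bayesian learner appear in Elder (2016).

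Section 2 gives the model and an algorithm. Section 3 proves the two bounds. Section 4 derives explicit rates, a lower bound for additive offsets, and the converse to KWIK-Rmax. Section 5 concludes.

## 2. A Learner for General Typed Models

We first fix notation and then describe the algorithm that attains the upper bound.

### 2.1 Background

Let $\mathcal F$ be a family of probability laws on an outcome space $Y$. All spaces are standard Borel and all maps are measurable. We write $d(\mu,\nu)=\sup_q|\mu(q)-\nu(q)|$ for variational distance. The *Scheffé set* of $(\mu,\nu)$ is the set $q$ on which $\mu$ has the larger density, so that $\mu(q)-\nu(q)=d(\mu,\nu)$.

A *world* has a state space, a start state, a finite action set and a class map $c(s,a)\in\{0,1,\dots,M\}$. A step proceeds as follows.

- If $c(s,a)=c\ge1$, an outcome $y$ is drawn afresh from an unknown law $\mu_c\in\mathcal F$. If $c(s,a)=0$, it is drawn from a known law that may depend on $(s,a)$.
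- The agent observes $y$, receives $R(s,a,y)\in[0,1]$ and moves to $\mathrm{next}(s,a,y)$.

The agent knows everything except $\mu_1,\dots,\mu_M$, and there are no resets. In CORL, a class is a type-action pair, $\mathcal F$ is Gaussian and $\mathrm{next}(s,a,y)=s+y$. We take $H=1/(1-\gamma)$ to be an integer with $H\ge2$.

We assume that $\mathcal F$ is totally bounded under $d$. We also assume that it has finite *capacity* $C$, the supremum of the mutual information between the law and one draw, over finitely supported priors on $\mathcal F$. For finite $Y$ both assumptions hold, with $C\le\ln|Y|$.

For a family $\mathcal G$, let $n_{\mathcal G}(\alpha)$ be the least number of independent draws from which some randomized estimator comes within distance $\alpha$ of the true law with probability at least $2/3$, for every law in $\mathcal G$.

A *batch* consists of $H$ independent slots. Each holds a draw from $\mu$ with probability $p$ and is blank otherwise. Write $\mu^{[p]}$ for its law and $\mathcal F^{[p]}=\{\mu^{[p]}:\mu\in\mathcal F\}$. Our complexity measure is

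$$\Gamma(\alpha)=\sup_{0<p\le1}\;n_{\mathcal F^{[p]}}(\alpha).$$

It involves no states, actions or rewards. It is finite because $d(\mu^{[p]},\nu^{[p]})\le H\,d(\mu,\nu)$ and one can select from a finite cover (Devroye and Lugosi, 2001).

### 2.2 Algorithm

Algorithm 1 is a variant of R-max (Brafman and Tennenholtz, 2002) in which each class passes through levels $0,\dots,\ell$. Set

$$\lambda=\frac{\epsilon}{7H},\qquad \alpha_0=\frac{\lambda}{150},\qquad \ell=\Big\lceil\log_2\frac H\lambda\Big\rceil,\qquad k_j=2^{j-\ell}H,\qquad r=\Big\lceil50\ln\frac{2M\ell}{\delta}\Big\rceil .$$

Let $n_0=0$, and let $n_j=\lceil20rk_j(\Gamma(\alpha_0)+1)\rceil$ for $j\ge1$. A class is at the highest level $j$ for which it has been sampled at least $n_j$ times. Its bonus is then $b=2\lambda/k_j$.

At level $0$ the estimate $\hat\mu$ is arbitrary. At level $j\ge1$, put $p=k_j/H$ and take $r$ disjoint groups of $\lfloor20k_j\Gamma(\alpha_0)\rfloor$ outcomes from the first $n_j$. Use each group, with fresh coins, to fill $\Gamma(\alpha_0)$ batches, and run the estimator for $\mathcal F^{[p]}$. A group that runs out of outcomes returns an arbitrary law. From a fixed countable dense subset of $\mathcal F$, choose $\hat\mu$ so that $\hat\mu^{[p]}$ is within $2\alpha_0$ of most of the $r$ results. If there is no such law, choose arbitrarily.

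The agent plans with the unique solution of the contraction

$$\hat Q(s,a)=\min\{1,\ \hat\mu_c(G_{s,a})+b_c\},\qquad \hat V(s)=\max_a\hat Q(s,a),\tag{1}$$

where $c=c(s,a)$ and $G_{s,a}(y)=(1-\gamma)R(s,a,y)+\gamma\hat V(\mathrm{next}(s,a,y))$. Known steps use their true law and no bonus.

**Algorithm 1**

1. Place every class at level $0$ and solve Equation 1.
2. Take an action that maximizes $\hat Q(s,\cdot)$ and record the outcome.
3. If a class has changed level, recompute its estimate and solve Equation 1 again.
4. Return to step 2.

## 3. Learning Complexity

We now define the performance criterion and prove the main result.

### 3.1 Preliminaries and Framework

Agents may be randomized. Let $\mathcal H_t$ be the history up to state $s_t$, including the agent's past coin flips. Let $V_t$ be the agent's expected discounted return from time $t$, given $\mathcal H_t$. Following Kakade (2003), step $t$ is a *mistake* if $V_t<V^*(s_t)-\epsilon$.

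Let $m=m(\epsilon,\delta,H)$ be the least integer such that every world has an agent with

$$\Pr(\text{more than } m \text{ mistakes})\le\delta\qquad\text{for all }(\mu_1,\dots,\mu_M)\in\mathcal F^M .$$

The agent may be tailored to the world and may use unlimited computation.

We use one auxiliary divergence. Given $\mu$ and $\nu$, put $\rho=(\mu+\nu)/2$ and write $d\mu=(1+f)\,d\rho$ and $d\nu=(1-f)\,d\rho$. Define

$$\phi_\lambda(\mu,\nu)=\int\min\{f^2/\lambda^2,\ |f|/\lambda\}\,d\rho .$$

Since $d(\mu,\nu)=\int|f|\,d\rho$, splitting at $|f|=\lambda$ and applying Cauchy–Schwarz gives

$$\lambda\phi_\lambda\le d(\mu,\nu)\le\lambda\big(\phi_\lambda+\sqrt{\phi_\lambda}\big).\tag{2}$$

### 3.2 Analysis

**Theorem 1** *Let $\mathcal F$ be totally bounded with finite capacity $C$. Let $0<\epsilon\le H$ and $0<\delta\le1/2$.*

*(a) In every world, with probability at least $1-\delta$, the number of mistakes of Algorithm 1 is*

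$$O\!\left(MH\Big(\Gamma\Big(\frac{\epsilon}{1050H}\Big)+\frac H\epsilon\Big)\ln^3\frac{MH^2}{\epsilon\delta}\right).$$

*(b) Put $L=\lceil\log_2(2^{12}(m+M)/\delta^2)\rceil$. If $H\ge L$ and $\delta\le\epsilon^2/((1+C)H^3)$, then*

$$m\ \ge\ \frac{MH}{2^{12}L}\Big(\Gamma\Big(\frac{2^{16}L\epsilon}{H}\Big)-1\Big).$$

*Worlds with two actions suffice for (b).*

**Proof** We begin with part (a). Our first lemma converts accuracy for batches into a bound on $\phi_\lambda$. Its proof is in the Appendix.

**Lemma 2** *For any $\lambda\le1/2$, if $d(\mu^{[p]},\nu^{[p]})\le\lambda/50$ then $\phi_\lambda(\mu,\nu)\le1/(pH)$.*

Regard the outcomes of each class as drawn in advance. By Markov's inequality, a group runs out with probability at most $1/20$. Each group therefore succeeds with probability at least $0.6$. By Hoeffding's inequality, with probability at least $1-\delta/2$, most groups succeed for every class and level.

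On this event $d(\mu^{[p]},\hat\mu^{[p]})\le3\alpha_0=\lambda/50$, and Lemma 2 gives

$$b_c\ge2\lambda\,\phi_\lambda(\mu_c,\hat\mu_c)\qquad\text{for every }c\tag{3}$$

at all times. At level $0$, Equation 3 always holds, because $\phi_\lambda\le1/\lambda\le1/k_0$.

The next lemma avoids losing a factor of the horizon by charging errors to the variance of the value, as in Lattimore and Hutter (2012). Let $b_t$ be the bonus of the pair used at time $t$. Let $u_t$ indicate that this step changes a level.

**Lemma 3 (Simulation Lemma)** *If Equation 3 holds at time $t$, then*

$$(1-\gamma)\big(V^*(s_t)-V_t\big)\le2\lambda+\mathbb E\Big[\sum_{j\ge0}\gamma^j(2b_{t+j}+u_{t+j})\,\Big|\,\mathcal H_t\Big].$$

**Proof** For $G:Y\to[0,1]$ we have $\mu(G)-\hat\mu(G)=2\int f\,(G-\mu(G))\,d\rho$. Where $|f|>\lambda$, bound $2|f||G-\mu(G)|$ by $2|f|$. Elsewhere, bound it by $2f^2/\lambda+\lambda(G-\mu(G))^2/2$ and use $d\rho\le2\,d\mu$. This gives

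$$|\mu(G)-\hat\mu(G)|\le2\lambda\phi_\lambda+\lambda\operatorname{Var}_\mu G .$$

With $G=G_{s,a}$, Equations 1 and 3 imply

$$\mu(G)-\lambda\operatorname{Var}_\mu G\ \le\ \hat Q(s,a)\ \le\ \mu(G)+\lambda\operatorname{Var}_\mu G+2b .\tag{4}$$

Let $\psi_-(v)=v-\lambda v^2$ and $\psi_+(v)=v+\lambda(1-v)^2$. Both are nondecreasing and $1$-Lipschitz on $[0,1]$, and

$$\mu(\psi_\pm(G))=\psi_\pm(\mu(G))\pm\lambda\operatorname{Var}_\mu G .$$

By Equation 4 and the concavity of $\psi_-$, every action satisfies

$$\psi_-(\hat V(s))\ge\mu(\psi_-(G))\ge\mathbb E\big[(1-\gamma)(R-\lambda)+\gamma\psi_-(\hat V(s'))\big].$$

Iterating gives $\hat V\ge\psi_-(\hat V)\ge(1-\gamma)V^*-\lambda$.

By Equation 4 and the convexity of $\psi_+$, the greedy action satisfies

$$\psi_+(\hat V(s))\le2b+\mathbb E\big[(1-\gamma)(R+\lambda)+\gamma\psi_+(\hat V(s'))\big].$$

Iterate this along the agent's trajectory through the first step that changes a level, and then use $\psi_+\le1$. Later rewards are nonnegative and $\hat V\le\psi_+(\hat V)$. Combining the two bounds proves the lemma. ∎

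Steps at the top level have $b=2\lambda/H$, so they contribute at most $4\lambda$ in Lemma 3. Let $z_t=u_t+2b_t$ at lower levels and $z_t=0$ otherwise. Put $Z_t=\mathbb E[\sum_j\gamma^jz_{t+j}\mid\mathcal H_t]$. Since $(1-\gamma)\epsilon=7\lambda$, a mistake made while Equation 3 holds implies $Z_t>\lambda$.

Using $k_j\ge\lambda/2$, every trajectory satisfies

$$\sum_tz_t\le M\sum_{j<\ell}\Big(1+\frac{4\lambda n_{j+1}}{k_j}\Big)\le M\ell\big(9+160\lambda r(\Gamma(\alpha_0)+1)\big)=:B_0 .$$

From any stopping time, the conditional expected number of remaining steps with $Z_t>\lambda$ is therefore at most $HB_0/\lambda$. Repeated use of Markov's inequality bounds their total by $\lceil2HB_0/\lambda\rceil\lceil\log_2(2/\delta)\rceil$, with probability at least $1-\delta/2$. This proves (a).

We turn to part (b). We first build worlds in which an agent must accept profitable gambles and can rarely accept unprofitable ones. We then choose the gambles.

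**Offer worlds.** Fix integers $T\ge1$ and $1\le L\le H$, and put

$$g=2^{13}L\epsilon/H,\qquad h=\lfloor H/L\rfloor,\qquad J=m+\lceil T/\delta\rceil .$$

The state records the entire history. There are $T$ stages, followed by an absorbing state with no reward. Stage $i$ produces exactly one batch $y_i$, from a class fixed in advance.

An *offer rule* maps $y_1,\dots,y_{i-1}$ either to no offer or to a pair $(q,\tau)$, where $q$ is a set of batches and $\tau\in[g,1]$. If there is no offer, the batch is drawn without reward. Otherwise the stage has up to $J$ rounds, each with four parts.

1. There is a *corridor* of $2hL$ steps. At each, the agent chooses *go* or *stay*. It *accepts* if it chooses *go* every time.
2. There are $H+1$ steps in which, if the agent accepted, the slot coins are flipped and $y_i$ is drawn.
3. There are $H$ payment steps. Each pays $\mathbf 1\{y_i\in q\}$ after acceptance. Otherwise each pays $\tau-gk/(2hL)$, where $k$ is the number of *go* actions.
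4. There are enough idle steps that all later rewards, discounted to any corridor step, total at most $\epsilon$.

All other rewards are zero. A round with an acceptance ends the stage. After $J$ rounds without one, the offer is *refused* and $y_i$ is drawn without reward.

Call an offer *good* if $y_i\in q$ has true probability at least $\tau+g$, and *bad* if that probability is at most $\tau-g$. The agent cannot affect the sequence of batches. Whether it accepts in stage $i$ is a function of its random seed and $y_1,\dots,y_{i-1}$.

**Lemma 4** *Suppose $2^L\ge J/\delta$. If an agent makes more than $m$ mistakes with probability at most $\delta$, then*

*(i) it refuses some good offer with probability at most $2\delta$;*

*(ii) it accepts at most $m/h+2T\delta$ bad offers in expectation.*

**Proof** From any corridor step, the payments arrive within $5H$ steps. As $\gamma^H\ge1/4$, their total discount weight $W$ is at least $2^{-10}H$. Hence $Wg\ge8L\epsilon$.

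Suppose the offer is good. At the first step of a round, let $\pi$ be the conditional probability of accepting in that round. Comparison with accepting gives $V^*(s_t)-V_t\ge Wg(1-\pi)-\epsilon$. So $\pi\ge1/2$ unless the step is a mistake. A refusal with at most $m$ mistakes therefore has probability at most $2^{-(J-m)}\le\delta/T$. Summing over stages proves (i).

Suppose the offer is bad. At a corridor step, let $x$ be the conditional expected number of *go* actions from that step to the end of the corridor. Comparison with staying from then on gives

$$V^*(s_t)-V_t\ge\frac{Wg\,x}{2hL}-\epsilon .$$

So $x\le h/2$ unless the step is a mistake.

Divide the corridor into $L$ blocks of length $2h$. From a non-mistake step in the first half of a block, finishing the block with *go* has conditional probability at most $1/2$. A round with fewer than $h$ mistakes has such a step in every block. Acceptance with fewer than $h$ mistakes thus has probability at most $2^{-L}$ per round. These acceptances number at most $TJ2^{-L}\le T\delta$ in expectation.

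The other bad acceptances number at most $m/h$, except on an event of probability at most $\delta$, where they number at most $T$. This proves (ii). ∎

The next lemma is the core of the argument. It concerns only batches and decisions.

**Lemma 5** *Let $w_0$ be a prior on laws $\nu_1,\dots,\nu_K$. Draw $\theta\sim w_0$ and then $y_1,\dots,y_n$ independently from $\nu_\theta$. Suppose that*

- *every estimator based on these draws is within $4g$ of $\nu_\theta$ with probability at most $3/4$;*
- *$I(\theta;y_1,\dots,y_n)\le nD$, where $D\ge1$, and $\delta\le g^2/(2^{15}D)$.*

*Then there is an offer rule for $n$ stages with the following property. Any decision rule that, under each $\nu_k$, refuses some good offer with probability at most $2\delta$ accepts at least $n/1024$ bad offers in expectation under the prior.*

**Proof** Let $w_i$ be the posterior after $i$ draws and let $\bar\nu_i=\sum_kw_i(k)\nu_k$. Expectations without a subscript refer to the prior mixture, and $\mathbb E_k$ refers to $\theta=k$.

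*Step 1: many hypotheses support an offer.* Call $k$ *usable* at time $i$ if $d(\nu_k,\bar\nu_i)>2g$ and some set $q$ satisfies

$$w_i\{l:\ \nu_l(q)\le\nu_k(q)-2g\}\ge1/8.\tag{5}$$

Here $q$ ranges over the Scheffé sets of pairs from $\nu_1,\dots,\nu_K,\bar\nu_i$ and their complements. The offer $(q,\nu_k(q)-g)$ is then good under $k$, and bad with posterior probability at least $1/8$.

We claim that the unusable hypotheses, apart from posterior mass at most $1/8$, lie within $4g$ of a single law. Consider the closed ball of radius $2g$ about $\bar\nu_i$.

- Suppose the ball has mass at least $1/8$. Then each $k$ with $d(\nu_k,\bar\nu_i)>4g$ is usable, by the Scheffé set of $(\nu_k,\bar\nu_i)$.
- Suppose it has smaller mass. Take $k,k'$ outside it with $d(\nu_k,\nu_{k'})>4g$, and let $q$ be their Scheffé set. Each $l$ satisfies $\nu_l(q)\le\nu_k(q)-2g$ or $\nu_l(q^c)\le\nu_{k'}(q^c)-2g$. So one of $k,k'$ is usable. The unusable hypotheses outside the ball therefore have diameter at most $4g$.

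This proves the claim. The single law is an estimator, so $\Pr(\theta\text{ is usable at time }i)\ge1-3/4-1/8=1/8$.

Let $\Lambda_i=w_i(\theta)/w_0(\theta)$. Then $\mathbb E\,\Lambda_i^{-1}\le1$ and $\mathbb E\ln\Lambda_i\le nD$, so $\mathbb E\max\{0,\ln\Lambda_i\}\le nD+1\le2nD$. Call $k$ *ready* at time $i$ if it is usable and

$$1/32\le w_i(k)/w_0(k)\le e^{64nD}.$$

Two applications of Markov's inequality give $\mathbb E\,w_i\{k\text{ ready}\}\ge1/16$.

*Step 2: random thresholds.* Draw $U_1,\dots,U_K$ independently and uniformly from $(0,1)$. Say that $k$ is *called* at time $i$ if it is ready and

$$w_i(k)/2<U_k\le w_i(k).$$

If any hypothesis is called at time $i<n$, stage $i+1$ makes the offer of the first one.

Given the draws, the calls at time $i$ are independent. Their probabilities sum to half the posterior mass of the ready hypotheses. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the expected number of offers is at least $n/64$. Define also

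$$\Omega=\sum_k\frac{w_0(k)}{U_k}\,\mathbf 1\Big\{\frac1{64}\le\frac{U_k}{w_0(k)}\le e^{64nD}\Big\}.$$

Every hypothesis that can be called contributes to this sum. Integration gives $\mathbb E\,\Omega\le64nD+\ln64\le69nD$. We can therefore fix the thresholds so that

$$\mathbb E[\text{number of offers}]-\frac{2\delta\,\Omega}{g^2}\ \ge\ \frac n{64}-\frac{138\,\delta nD}{g^2}\ \ge\ \frac n{128}.\tag{6}$$

This choice does not depend on the decision rule, and the agent may know it.

*Step 3: few offers can be refused.* Let $X_k$ count the refused offers made for hypothesis $k$, and put $\Phi_i=(U_k/w_i(k))^{1/2}$. Conditioning on the seed and the first $i$ draws, Bayes' rule and the standard bound on Hellinger affinity give

$$\mathbb E_k[\Phi_{i+1}\mid\cdot\,]=\Phi_i\int\sqrt{d\nu_k\,d\bar\nu_i}\ \le\ \Phi_i\Big(1-\tfrac12d(\nu_k,\bar\nu_i)^2\Big).$$

So $\Phi$ is a nonnegative supermartingale under $k$. When $k$ is called, $2^{-1/2}<\Phi_i\le1$ and the expected decrease is at least $g^2$. From any stopping time at which $k$ is called, the expected number of calls of $k$, including that one, is thus at most $1/g^2$.

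Apply this at the first call of $k$ whose offer is refused. That is a stopping time, because the decision in stage $i+1$ is determined by the seed and the first $i$ draws. The offer is good under $k$, so such a time exists with probability at most $2\delta$. Hence $\mathbb E_kX_k\le2\delta/g^2$.

On events determined by the seed and the first $i$ draws, the likelihood ratio of hypothesis $k$ to the mixture is $w_i(k)/w_0(k)$. When $k$ is called, this ratio is at least $U_k/w_0(k)$. It follows that

$$\mathbb E\,X_k\le\frac{w_0(k)}{U_k}\,\mathbb E_kX_k,\qquad\text{and so}\qquad\sum_k\mathbb E\,X_k\le\frac{2\delta\,\Omega}{g^2}.$$

By Equation 6, at least $n/128$ offers are accepted in expectation. Given the seed and the earlier draws, each is bad with probability at least $1/8$, by Equation 5. ∎

We can now prove (b). Take $L$ as in the theorem. We may assume $5g<1$, since otherwise the claim is trivial. Fix $p$ and set

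$$n=\lfloor2^{11}m/(Mh)\rfloor+1,\qquad T=Mn,\qquad D=1+HC .$$

Then $T\le2^{11}m+M$, so $2^L\ge J/\delta$. The assumption on $\delta$ gives $\delta\le g^2/(2^{15}D)\le2^{-12}$. Under any finitely supported prior, $n$ batches carry information at most $nHC\le nD$.

Suppose some finitely supported prior on $\mathcal F^{[p]}$ satisfies the first condition of Lemma 5. Build an offer world with $M$ consecutive groups of $n$ stages. Group $c$ samples class $c$ and applies the offer rule of Lemma 5 to its own batches. Take an agent that attains $m$ in this world, and draw the $M$ laws independently from the prior.

Within group $c$, treat the other laws and all earlier batches as part of the seed. Lemma 4(i) then lets us apply Lemma 5 to each group, and Lemma 4(ii) gives

$$T/1024\le m/h+2T\delta .$$

Hence $n\le2^{11}m/(Mh)$, contrary to the choice of $n$.

So every finitely supported prior has an $n$-batch estimator that is within $4g$ with probability above $3/4$. Take a finite net of $\mathcal F^{[p]}$ of radius $\min\{g,1/(20n)\}$. By the minimax theorem for finitely many hypotheses, one randomized estimator is within $4g$ with probability at least $0.74$ at every point of the net. On all of $\mathcal F^{[p]}$, it is within $5g$ with probability at least $0.74-0.05>2/3$.

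As $p$ was arbitrary and $h\ge H/(2L)$, we obtain $\Gamma(5g)\le n\le2^{12}Lm/(MH)+1$. Since $5g\le2^{16}L\epsilon/H$, this completes the proof of Theorem 1. ∎

### 3.3 Discussion

The terms $H/\epsilon$ and $-1$ in Theorem 1 matter only at coarse accuracy. Suppose $\mathcal F$ contains two laws at distance at least $3\alpha$. By continuity, their batch laws are at distance exactly $3\alpha$ for some $p$. Distinguishing them shows that $\Gamma(\alpha)\ge1/(9\alpha)$.

The corridor is what extends the bound to randomized agents. If one action sufficed to accept, an agent could accept with small probability in each round without making a mistake. It would then obtain its samples for free.

Theorem 1 does not conflict with the tabular results cited earlier. Our worlds remember past outcomes, so they have at least exponentially many states. The theorem describes guarantees that are independent of the size of the state space, which is what typed models are designed to provide. It does not rule out better bounds for particular worlds.

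## 4. Consequences

We first evaluate the bounds for standard families. We then treat additive offsets and, last, model classes without types.

### 4.1 Rates for Standard Families

Write $1-\int\sqrt{d\mu\,d\nu}$ for squared Hellinger distance.

**Corollary 6** *Suppose that learning $\mathcal F$ to accuracy $\eta$ takes $\Omega(\kappa\eta^{-a})$ draws in variational distance for small $\eta$, and $O(\kappa\eta^{-a})$ draws in Hellinger distance for $\eta\le1$, where $\kappa\ge1$ and $a\ge2$ is fixed. Under the conditions of Theorem 1(b), and with $L\epsilon/H$ below a small constant,*

$$m=\tilde\Theta\big(M\kappa\,(H^{3/2}/\epsilon)^a\big).$$

**Proof** Let $\alpha\le1/300$. Given an $\alpha$-accurate estimate of $\mu^{[1]}$, choose $\hat\mu\in\mathcal F$ whose batch law is within $2\alpha$ of it. Lemma 2 with $\lambda=150\alpha$, followed by Equation 2, gives $d(\mu,\hat\mu)\le300\alpha/\sqrt H$. Hence

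$$H\,\Gamma(\alpha)\ge n_{\mathcal F}(300\alpha/\sqrt H).$$

Conversely, Hellinger accuracy $\eta$ gives batch accuracy $\eta\sqrt{2pH}$, and a batch holds $pH$ draws on average. So $\Gamma(\alpha)=O\big(\sup_p\kappa(\sqrt{pH}/\alpha)^a/(pH)\big)$. The supremum is attained at $p=1$. Now apply Theorem 1. ∎

The following estimation rates are known (Canonne, 2020; Ashtiani et al., 2020; Devroye et al., 2020; Yang and Barron, 1999). The last column is the worst case over known worlds, in the regime of Corollary 6.

| Family | Draws for accuracy $\eta$ | $m$, up to logarithms |
|---|---|---|
| All laws on $K\ge2$ outcomes | $K/\eta^2$ | $MKH^3/\epsilon^2$ |
| Gaussians on $\mathbb R^N$ with bounded mean and eigenvalues in $[1/2,2]$ | $N^2/\eta^2$ | $MN^2H^3/\epsilon^2$ |
| A Hölder ball of smoothness $\beta$ of densities on $[0,1]^N$, bounded below, with $N,\beta$ fixed | $\eta^{-2-N/\beta}$ | $M(H^{3/2}/\epsilon)^{2+N/\beta}$ |

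### 4.2 Purely Additive Offsets

For some families, the lower bound needs only additive dynamics.

**Proposition 7** *Let $Y\subset\mathbb Z^N$ be finite, and suppose that the sum of $H$ elements of $Y$ determines them up to order. Then Theorem 1(b), with $n_{\mathcal F^{[1]}}$ in place of $\Gamma$, holds for worlds on $\mathbb Z^{N+5}$ of the following kind. Each step adds an offset to the state, and rewards depend only on the state. There are $O(N)$ known deterministic offsets, and each unknown offset is an outcome padded with fixed coordinates.*

**Proof** With $p=1$, the posteriors and Scheffé sets depend on each batch only through its sum. Use $N$ coordinates for the sum of the current batch. Use three more for a clock, the number of *go* actions, and an index of the history before the round. Within a round, every update is an offset and every payment is a function of the state.

Between rounds and stages, the world must make one of finitely many jumps $v\to v'$. We implement them by unit moves without reward, which only lengthens the idle periods. Two further coordinates $(e_1,e_2)$ are zero except during a jump. For the $j$th jump, raise $e_1$ to $j$, set $e_2=1$, and follow a simple path from $v$ to $v'$. Then set $e_2=2$, lower $e_1$ to $-1$, lower $e_2$ to $0$, and raise $e_1$ to $0$.

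Two routes meet only on the final descent to a common destination, where they agree. So the move to make is a function of the state, and defines its type. ∎

For example, let $\mathcal F$ be all laws on $\{(H+1)^j:0\le j<2^H\}$. Take $M=1$, a small constant $\epsilon$, and $\delta=\epsilon^2/(2H^4)$. If $L>H$, the definition of $L$ already gives $m\ge2^{\Omega(H)}$. Otherwise Proposition 7 gives the same conclusion, since $n_{\mathcal F^{[1]}}\ge n_{\mathcal F}/H$.

Thus typed offset models with unrestricted offset laws have no polynomial PAC-MDP bound, even in six dimensions with a constant number of types.

### 4.3 KWIK Learning Is Necessary

A *model class* is a set of conditional laws $\{p_\theta(\cdot\mid x):\theta\in\Theta\}$ on a finite set $Y$, with inputs $x$ from a countable set. A world now assigns an input to each state-action pair whose dynamics are unknown. We define $m$ as before.

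A KWIK learner receives inputs chosen by an adaptive adversary. For each, it either predicts a law, or abstains and sees one draw. It has *bound* $B(\alpha,\delta)$ if, for every $\theta$, with probability at least $1-\delta$ it abstains at most $B$ times and all its predictions are within $\alpha$ of the truth.

**Theorem 8** *Let $\mathcal P_N$ be a sequence of model classes with $\ln|Y|\le\mathrm{poly}(N)$. Then $m\le\mathrm{poly}(N,1/\epsilon,1/\delta,H)$ if and only if the classes have KWIK bounds $\mathrm{poly}(N,1/\alpha,1/\delta)$.*

No assumption is made on the cardinality or covering numbers of the classes.

**Proof** For the "if" direction, Li et al. (2011) show that a KWIK bound $B$ at accuracy of order $\epsilon/H^2$ gives KWIK-Rmax a sample complexity polynomial in $B$, $H$, $1/\epsilon$ and $\ln(1/\delta)$.

For the converse, write $d_x(\theta,\theta')$ for the distance between two models at input $x$. Here "polynomial" means polynomial in $N$ and the inverse accuracy. We derive two properties of the class.

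*(P1) For each $x$ and $\eta$, the set $\Theta$ can be partitioned into cells of $d_x$-diameter at most $\eta$, with the logarithm of their number polynomial, uniformly in $x$.*

Apply Theorem 1(b) to $\mathcal F=\{p_\theta(\cdot\mid x)\}$ with $M=1$, $\epsilon=2^{-16}\alpha$ and $\delta=\epsilon^2/((1+\ln|Y|)H^3)$. Since $L=O(\log(NH/\alpha))$, some $H=O(\log(N/\alpha))$ has $H\ge L$. Then $n:=n_{\mathcal F}(\alpha)\le H\,\Gamma(\alpha)$ is polynomial.

Suppose $K$ laws are pairwise more than $2\alpha$ apart. An estimate is within $\alpha$ of at most one of them, and there are $|Y|^n$ possible samples. Summing the success probabilities gives $2K/3\le|Y|^n$. A maximal such set with $\alpha=\eta/4$ yields (P1).

For the second property, let $E(\alpha)$ be the greatest length of a sequence $(x_i,\theta_i)$ such that, for some $\theta_0$ and all $i$,

$$d_{x_i}(\theta_i,\theta_0)>\alpha,\qquad\sum_{j<i}d_{x_j}(\theta_i,\theta_0)\le1/4.\tag{7}$$

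This is an $\ell_1$ form of the eluder dimension (Russo and Van Roy, 2013; Liu et al., 2022).

*(P2) $E(\alpha)$ is polynomial.*

Take $\delta=1/16$, $H=L$ and $\epsilon=2^{-14}\alpha$, so that $g=\alpha/2$ and $h=1$. Let $T=2m+1$. Some $L=O(\log(N/\alpha))$ satisfies the condition of Lemma 4.

Suppose Equation 7 has a sequence of length $T$. Let the batch of stage $i$ be a single draw at $x_i$; the proof of Lemma 4 is unchanged. Offer the Scheffé set $q_i$ of $(\theta_i,\theta_0)$ at $x_i$, with $\tau_i=p_{\theta_i}(q_i\mid x_i)-g$. This offer is good under $\theta_i$ and bad under $\theta_0$.

It is accepted with probability at least $7/8$ under $\theta_i$. By Equation 7, it is accepted with probability at least $5/8$ under $\theta_0$. Lemma 4(ii) gives $5T/8\le m+T/8$, a contradiction. So $E(\alpha)\le2m$.

Lemma 9 in the Appendix turns (P1) and (P2) into a polynomial KWIK bound. ∎

## 5. Conclusion and Future Work

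Under the conditions of Theorem 1, the worst-case cost of exploring a typed model is the cost of estimating its outcome distributions. The trade between representational power and generalization therefore belongs to the problem, and no choice of algorithm removes it. For outcomes of polynomial length, KWIK learnability is exactly the condition for polynomial sample complexity in all worlds.

Three questions remain open here. For additive Gaussian offsets we prove only the upper bound, of order $N^2$ in the dimension. Our matching lower bound uses worlds that remember more than the sum of past outcomes, and a theory for worlds with limited memory would be valuable. We also do not know whether Theorem 1(b) holds with constant $\delta$ for every family. Finally, Algorithm 1 assumes exact planning and an optimal estimator, and we have not addressed the cost of computing either.

## Appendix A.

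**Proof of Lemma 2** The laws of a single slot have divergence $p\,\phi_\lambda(\mu,\nu)$. So it suffices to show, for arbitrary $\mu,\nu$ with $\phi=\phi_\lambda(\mu,\nu)\ge1/H$, that $d(\mu^{\otimes H},\nu^{\otimes H})>\lambda/50$. Related bounds for products appear in Kontorovich (2025).

If $\phi\ge1/8$, this follows from Equation 2. Otherwise let $k=\lfloor1/(8\phi)\rfloor$. Then $k\le H$ and $1/16\le k\phi\le1/8$.

Let $\chi$ be $f/\lambda$ clipped to $[-1,1]$. Then $\int f\chi\,d\rho=\lambda\phi$ and $\int\chi^2d\rho\le\phi$. Put $a=\int e^{i\chi}d\mu$ and $b=\int e^{i\chi}d\nu$. Since $\int f\,d\rho=0$,

$$a-b=2\int f\,(e^{i\chi}-1)\,d\rho .$$

Its modulus is at most $2\lambda\phi$. Its imaginary part is at least $\lambda\phi$, because $\sin x\ge x/2$ on $[0,1]$. Also $|b|\ge\int\cos\chi\,d\nu\ge1-\phi$, so $|b|^k\ge7/8$.

Let $z=a/b-1$. These bounds give $\lambda/16\le k|z|\le1/7$. Therefore

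$$|a^k-b^k|=|b|^k\,|(1+z)^k-1|\ge\tfrac78\big(k|z|-(k|z|)^2\big)\ge\tfrac{3\lambda}{64}.$$

The numbers $a^k$ and $b^k$ are the expectations of one function of modulus $1$ under $\mu^{\otimes k}$ and $\nu^{\otimes k}$. Hence $d(\mu^{\otimes H},\nu^{\otimes H})\ge3\lambda/128>\lambda/50$. ∎

**Lemma 9** *Properties (P1) and (P2) imply a KWIK bound polynomial in $N$, $1/\alpha$ and $\ln(1/\delta)$.*

**Proof** We first cover $\Theta$ uniformly over inputs. Fix $\eta$ and put $E_0=E(\eta/2)$. Grow a tree of nonempty subsets with root $\Theta$. If a node has $d_x$-diameter above $\eta$ for some $x$, use (P1) to split it into cells of $d_x$-diameter at most $1/(4E_0+4)$.

Suppose a node has depth $E_0+1$, and pick $\theta_0$ in it. The $i$th node on the path from the root was split at some $x_i$. It therefore contains a $\theta_i$ with $d_{x_i}(\theta_i,\theta_0)>\eta/2$. This $\theta_i$ shares all earlier cells with $\theta_0$, so Equation 7 holds with length $E_0+1$. That is impossible.

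Choosing one model from each leaf thus gives a set $\Theta_\eta$ with $\ln|\Theta_\eta|$ polynomial. Every model is within $\eta$ of some member at all inputs.

The learner uses Scheffé tests (Devroye and Lugosi, 2001) and the counting argument of Russo and Van Roy (2013). Put

$$E=\max\{1,E(\alpha/4)\},\qquad\eta=\min\Big\{\frac\alpha4,\frac1{32E}\Big\},\qquad B=\Big\lceil512E^2\ln\frac{2|\Theta_\eta|^2}\delta\Big\rceil .$$

Let $(x_j,y_j)$ be the data from abstentions. For $\theta,\theta'\in\Theta_\eta$, let $q_j$ be their Scheffé set at $x_j$. Say that $\theta$ *survives* while

$$\sum_j\big(p_\theta(q_j\mid x_j)-\mathbf 1\{y_j\in q_j\}\big)\le\frac B{16E}\qquad\text{for all }\theta'\in\Theta_\eta .$$

The learner abstains if two survivors differ by more than $\alpha/2$ at the current input. Otherwise it predicts with any survivor.

Let $\theta_0\in\Theta_\eta$ be within $\eta$ of the truth. Apply the maximal Azuma–Hoeffding inequality to each pair $(\theta,\theta')$. With probability at least $1-\delta$, for all pairs and all $t\le B$,

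$$\Big|\sum_{j\le t}\big(p_{\theta_0}(q_j\mid x_j)-\mathbf 1\{y_j\in q_j\}\big)\Big|\le\frac B{32E}+B\eta\le\frac B{16E}.$$

On this event, $\theta_0$ survives as long as there have been at most $B$ abstentions. Predictions then have error at most $\alpha/2+\eta\le\alpha$. Taking $\theta'=\theta_0$ shows that every survivor has $\sum_jd_{x_j}(\theta,\theta_0)\le B/(8E)$.

At the $t$th abstention, with $t\le B$, some survivor $\theta_t$ has $d_{x_t}(\theta_t,\theta_0)>\alpha/4$. Maintain $\lceil B/(2E)\rceil$ lists. Append $(x_t,\theta_t)$ to a list over whose inputs the distances between $\theta_t$ and $\theta_0$ sum to at most $1/4$. Such a list exists by averaging.

Each list satisfies Equation 7 at accuracy $\alpha/4$, and so has at most $E$ entries. The number of abstentions is therefore at most $B/2+E<B$. ∎
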